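# BUNCHING BY DUAL SIMPLEX STEPS: OPTIMAL BASES CAN BE THE WRONG ONES TO KEEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-shaped method requires the solution of $N$ linear programs which differ only in their right-hand sides. We ask how many dual simplex steps this takes in the worst case, when the order of the programs and all pivots are chosen as well as possible. The programs are nondegenerate, with a fixed number $m\ge4$ of rows and $n$ columns. If each is started from an earlier optimal basis, the answer has order $nN$ for $N\le n^{\lfloor m/4\rfloor}$, the same as for solving them separately. With four rows this occurs even when every right-hand side is infeasible in exactly one component at the optimal basis of every other. If intermediate bases are kept, the answer has order $nN^{1-1/\lfloor m/2\rfloor}$ for $N\le n^{\lfloor m/2\rfloor}$. The bounds count steps, not the work of selecting them.

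**1. Introduction.** At the end of their paper on L-shaped programs, Van Slyke and Wets [17, § 5] describe a procedure for solving the recourse problem over a large sample of right-hand sides. One program is solved, and every sample point for which its optimal basis is feasible is set aside. The next point is chosen to be infeasible for this basis in as few components as possible, preferably one, in the expectation that a few dual simplex steps will then restore optimality.

The procedure is now called bunching. In the variant called trickling down, the bases encountered on the way are kept as well (Wets [18], Haugland and Wallace [9]). Gassmann and Wallace [8] compared pricing rules and orderings experimentally. They found pricing to be important but reached no conclusion about ordering. Related schemes remain in use for large batches of linear programs [7], [13].

These procedures raise a question which does not seem to have been asked. Suppose the order of the sample and every pivot are chosen with complete foresight. How much is one certain to save by reusing bases, and does it matter which bases are kept?

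It matters a great deal. We construct nondegenerate programs with four rows, $n$ columns and a number of right-hand sides proportional to $n$. Each right-hand side is infeasible in exactly one component at the optimal basis of any other. Yet every dual simplex path between two of these bases has length proportional to $n$, so that no ordering and no pivot rule can help. On the same programs, if one keeps the basis reached *two steps before* each optimum, every path after the first needs only five steps. Four rows are necessary for such an example.

A saving from intermediate bases is available for every nondegenerate program. Fix the number $m\ge4$ of rows, let $k=\lfloor m/2\rfloor$, and let $N\le n^k$. If all bases visited are kept, then $O(nN^{1-1/k})$ dual simplex steps suffice, and this order is best possible. If at most one basis is kept from each path, then $O(nN^{1-1/(k+1)})$ steps suffice. Both bounds are attained in expectation by a randomized procedure which takes the right-hand sides in the order given and does not look ahead.

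The closest earlier results concern a single path. The diameter of a polytope of fixed dimension is linear in the number of facets (Larman [12], Barnette [3]). For paths along which the objective improves, the arguments of Kalai [10] and Kalai and Kleitman [11] give $O(n\log^{m-1}n)$ steps; see [19, Theorem 3.10]. Applied to a sample, such bounds are simply multiplied by $N$. A parametric path can have order $n^k$ steps (Amenta and Ziegler [1]), but this concerns one pivot rule. Black [4] has recently forced every improving path to follow a long parametric path, in lattice polytopes of growing dimension. Here the dimension is fixed, and the same $n$ columns must keep *all pairs* from a large sample far apart. Parker et al. [15] show that warm starts needing equally many pivots can differ in arithmetic work, which we do not measure.

The example is given in § 2. Section 3 establishes the facts about short paths needed for the upper bounds. Procedures which keep optimal bases are treated in § 4, and those which keep intermediate bases in § 5. We first formulate the problem.

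The programs to be solved have the form:

Minimize
$$qy \tag{1}$$
subject to
$$Wy=\zeta,\qquad y\ge0,$$
where $W$ is an $m\times n$ matrix of rank $m$ and $\zeta$ ranges over $\zeta^1,\dots,\zeta^N$. We assume that the dual polyhedron
$$P=\{\pi\mid \pi W\le q\}$$
is not empty. The form with surplus variables used in [17] is equivalent: multiply the equations by $-W_B^{-1}$ for a dual feasible basis $B$, and replace $q$ by the reduced costs.

All programs are assumed *nondegenerate*, in the following sense.

(i) If the equations $\pi W_j=q_j$, $j\in J$, have a common solution, then the columns $W_j$, $j\in J$, are linearly independent.

(ii) Each right-hand side $\zeta$ is interior to $\operatorname{pos}W=\{Wy\mid y\ge0\}$, and $\pi\zeta$ takes distinct values at the multiplier vectors of distinct bases.

For feasible right-hand sides both conditions can be secured by arbitrarily small changes in $q$ and $\zeta$.

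We identify dual feasible bases with vertices of $P$, and columns with inequalities. Given $\zeta$, we call $\pi\zeta$ the *height* of $\pi$, and the highest vertex the *top*. A dual simplex step is a move along an ascending edge. The ascending edges at a basis $B$ correspond to the negative components of $W_B^{-1}\zeta$.

A *schedule* begins with one given dual feasible basis in storage. It takes the right-hand sides in some order, and follows for each an ascending path from a stored basis to the top. A point which is bunched with an earlier one needs no steps. The cost of the schedule is the total number of steps. We distinguish three rules for what is stored from each path:

- its last, optimal, basis;
- at most one of its bases, freely chosen;
- all of its bases.

For each rule, take the least cost of a schedule and maximize it over all programs of the given size, all initial bases and all choices of $N$ right-hand sides. Denote the results by $T_{\rm opt}$, $T_{\rm one}$ and $T_{\rm all}$, respectively. Clearly
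$$T_{\rm all}\le T_{\rm one}\le T_{\rm opt}.$$
The procedure of [17] falls under the first rule. In asymptotic statements we assume $n\ge6m$ and $N\ge2$, and the constants depend on $m$ only.

**2. A program with four rows.**

**2.1. The construction.** Our aim in this section is the following result.

THEOREM 1. *For all $N\ge2$ and $p\ge2$ there is a nondegenerate program with four rows and $4N+2p+1$ columns, and there are right-hand sides $\zeta^1,\dots,\zeta^N$ on a line, whose optimal bases $v_1,\dots,v_N$ have these properties.*

(a) *For $i\ne j$, the basic solution of $v_j$ for $\zeta^i$ has exactly one negative component.*

(b) *For $i\ne j$, every dual simplex path for $\zeta^i$ from $v_j$ to $v_i$ has more than $p$ steps.*

(c) *Starting from $v_1$, and keeping from each nontrivial path only the basis two steps before its end, one can solve all the programs in $p+5(N-1)$ steps.*

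We describe $P$ directly, writing $\pi=(t,\eta,u,w)$. Put $\varepsilon=1/100$, and choose acute or zero angles $0=\varphi_1<\dots<\varphi_p$ with $\tan\varphi_p<1/2$. In the $(u,w)$-plane let
$$z_s=\varepsilon(-\cos\varphi_s,\ \sin\varphi_s),\qquad s=1,\dots,p.$$
Let $Z$ be the unbounded convex polygon whose vertices are the $z_s$ and their reflections in the $w$-axis, and whose two unbounded edges point vertically downward. The *left side* of $Z$ is the unbounded edge ending at $z_1$. The *roof* is the horizontal edge joining $z_p$ to its reflection. Thus $Z$ has $2p+1$ edges and contains the origin in its interior. On $Z$ we have $|u|\le\varepsilon$ and $w\le\varepsilon$.

For $j=1,\dots,N$ define four affine functions, called the *pieces* of group $j$:
$$
\begin{aligned}
R_j^{\pm}&=8jt-4j^2\pm2(t-j+u)-3w,\\
S_j^{\pm}&=8jt-4j^2\pm(t-j)+w.
\end{aligned}\tag{2}
$$
The dual of the $i$th program is:

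Maximize
$$8it-\eta \tag{3}$$
subject to
$$(u,w)\in Z,\qquad \eta\ge R_j^\pm,\quad \eta\ge S_j^\pm,\qquad j=1,\dots,N.$$

Thus $\zeta^i=(8i,-1,0,0)^T$. A piece is *tight* at a point of $P$ if it equals $\eta$ there. We say that the point lies *over* $(u,w)$.

**2.2. The vertices and edges.** Write $\tau=t-j$. The largest piece of group $j$ is
$$g_j=8jt-4j^2+f(\tau),\qquad f(\tau)=\max\{|\tau|+w,\ 2|\tau+u|-3w\}.$$
The slopes of $f$ lie between $-2$ and $2$. Hence
$$g_{j+1}-g_j=8\tau-4+f(\tau-1)-f(\tau)$$
is negative for $\tau<1/4$ and positive for $\tau>3/4$.

When $\tau\ge1/4$, the unique largest piece of group $j$ is $R_j^+$, because $\tau+u>0$ and
$$R_j^+-S_j^+=\tau+2u-4w\ge\tfrac14-6\varepsilon>0.$$
Likewise $R_j^-$ is the unique largest when $\tau\le-1/4$. It follows that the tight pieces at any point of $P$ either belong to one group or consist exactly of a pair $R_j^+,R_{j+1}^-$.

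All four pieces of group $j$ are tight only at $v_j=(j,4j^2,0,0)$. Three can be tight only if
$$\tau=-u,\quad w=-|u|/4,\qquad\text{or}\qquad \tau=0,\quad w=|u|/2. \tag{4}$$
In the $(u,w)$-plane the first two of these four rays meet the vertical sides of $Z$, and the other two meet the roof. None passes through a vertex of $Z$. Hence at most four inequalities are tight at any point of $P$, and $P$ is simple.

By (4), the four edges at $v_j$ are as follows.

| Direction in $(t,u,w)$ | Change in $8it-\eta$ |
|---|---|
| $(4,-4,-1)$ | $32(i-j)-3$ |
| $(-4,4,-1)$ | $-32(i-j)-3$ |
| $(0,-2,1)$ | $-1$ |
| $(0,2,1)$ | $-1$ |

The first edge ends at a vertex $b_j$ over the point $(-\varepsilon,-\varepsilon/4)$ of the left side. The tight pieces there are $R_j^-,S_j^+,R_j^+$.

Next fix a point of $Z$ in the sector
$$u<0,\qquad -|u|/4<w<|u|/2. \tag{5}$$
This sector contains the boundary of $Z$ from just above $(-\varepsilon,-\varepsilon/4)$ through $z_1,\dots,z_p$. We have $R_j^-=S_j^+$ at $\tau=(2|u|-4w)/3$, and $S_j^+=R_j^+$ at $\tau=2|u|+4w$. By (5),
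$$0<(2|u|-4w)/3<2|u|+4w<1/4.$$
So $S_j^-$ is never tight over this point, and as $t$ increases the largest piece is successively
$$R_1^-,\ S_1^+,\ R_1^+,\ R_2^-,\ S_2^+,\ R_2^+,\ \dots,\ R_N^+. \tag{6}$$
The three slopes contributed by group $j$ are $8j-2$, $8j+1$ and $8j+2$. Along the broken line (6), the objective (3) therefore increases up to the break between $R_i^-$ and $S_i^+$, and decreases afterwards. Its value at that break is
$$4i^2-\tfrac13(2|u|-w). \tag{7}$$

The vertices of $P$ over $z_s$ are the breaks in (6). Let $e_j^s$ denote the break between $R_j^-$ and $S_j^+$ over $z_s$. Relaxing one tight inequality at a time gives the following adjacencies.

*At a break over $z_s$, $s<p$.* Two edges run along (6), each to the neighboring break or to infinity. A third leads to the break between the same two pieces over $z_{s+1}$. If $s>1$, the fourth leads to the corresponding break over $z_{s-1}$. If $s=1$, the fourth runs down the left side. It ends at $b_j$ when both pieces belong to group $j$, and is unbounded otherwise.

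*At $b_j$.* One edge leads to $v_j$, and two lead to the two breaks within group $j$ over $z_1$. The fourth, on which $R_j^-$ and $R_j^+$ are tight, runs down the left side and is unbounded.

**2.3. The dual simplex paths.**

*Proof of Theorem 1.* The table shows that all edges at $v_i$ descend for $\zeta^i$, so $v_i$ is optimal. It also shows that exactly one edge at $v_j$ ascends when $j\ne i$. This is (a).

For (b), suppose first that $j<i$. Let $U$ consist of

- the vertices $v_l$ and $b_l$ with $l<i$;
- for each $s$, the vertex $e_i^s$ and all breaks over $z_s$ which precede it in (6).

Then $v_j\in U$ and $v_i\notin U$. Consider a bounded edge which leaves $U$ from a vertex not lying over $z_p$. By § 2.2 there are only three possibilities.

1. It is one of the last three edges in the table, at some $v_l$ with $l<i$. Such an edge descends.
2. It leads from $e_i^s$ to the next break in (6). It descends because the objective decreases beyond $e_i^s$.
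3. It leads from $e_i^1$ to $b_i$. Along this edge $u$ is constant and $w$ decreases, so it descends by (7).

An ascending path from $v_j$ to $v_i$ must therefore reach a vertex over $z_p$ before it first leaves $U$. Give $v_l$ the level $-1$, give $b_l$ the level $0$, and give each break over $z_s$ the level $s$. Until level $p$ is reached, a step raises the level by at most one. The path thus has more than $p$ steps.

The case $j>i$ follows by symmetry. The affine map
$$(t,\eta,u,w)\mapsto\bigl(N+1-t,\ \eta+4(N+1)^2-8(N+1)t,\ -u,\ w\bigr)$$
preserves $P$. It reverses the numbering of the $v_j$ and, up to additive constants, that of the objectives.

For (c), let $i\ge2$ and use the objective $\zeta^i$. From $e_i^p$ move along the roof, keeping $R_i^-$ and $S_i^+$ tight, until $w=|u|/2$. This step ascends by (7), and by (4) it ends at a neighbor of $v_i$. Hence $e_i^p$ is two ascending steps from $v_i$. Three ascending steps along (6) lead from $e_{i-1}^p$ to $e_i^p$. So $\zeta^i$ is solved in five steps from $e_{i-1}^p$, and the basis to be kept is $e_i^p$.

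It remains to begin with $\zeta^2$ at $v_1$. Go to $b_1$, and then to the break between $S_1^+$ and $R_1^+$ over $z_1$. On the latter edge $\tau=2\varepsilon+4w$ and $f=2\varepsilon+5w$, so the objective increases with $w$ at the rate $32-5$. Two more steps lead to $e_2^1$. The $p-1$ steps from there to $e_2^p$ ascend by (7). With the last two steps this makes $p+5$, which proves (c).

Finally, $P$ is simple, and every comparison of heights used above is strict. A sufficiently small change in $q$ and in the $\zeta^i$ preserves both the graph and these comparisons. We obtain (i) and (ii) by perturbing $q$ and adding one small generic vector to all the $\zeta^i$. ∎

The obstruction is a single edge pointing the wrong way. The bases $v_j$ and $v_{j+1}$ are joined by six pivots, but one of them, from $e_{j+1}^1$ to $b_{j+1}$, descends.

Since the example is stable under perturbation, it also applies to random samples.

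COROLLARY 1. *For the program of Theorem 1 there is an absolutely continuous distribution with the following property. For $N$ independent right-hand sides, the least cost of a schedule which starts from $v_1$ and keeps only optimal bases has expectation at least $p\,[(1-1/e)N-1]$.*

*Proof.* Choose $i$ uniformly, and then choose $\zeta$ uniformly in a sufficiently small ball about $\zeta^i$. The expected number of balls represented in the sample is at least $(1-1/e)N$. For each such ball with $i\ne1$, the first solution costs more than $p$ steps. ∎

**3. Short ascending paths.**

**3.1. Reaching the top.** In this section the polyhedron has dimension $d$, is defined by at most $n$ inequalities, and is nondegenerate together with its objective. Nondegeneracy is inherited by faces, taken in their affine hulls. It is also inherited by subsystems which contain the inequalities tight at the top.

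Let $\delta(v)$ be the length of a shortest ascending path from $v$ to the top. Let $\operatorname{top}(j)$ be the highest vertex at which inequality $j$ is tight. We say that $j$ is *met within $r$ steps of $v$* if it is tight at some vertex reached from $v$ by an ascending path of length at most $r$. Let $a(v)$ be the number of inequalities tight at some vertex at least as high as $v$.

Call a positive integer $c$ *admissible in dimension $d$* if $\delta(v)\le cn$ for every such polyhedron, every $n$ and every vertex $v$. The relaxation argument below, and the device of moving to the highest of the facets met, are those of Kalai [10] and Kalai and Kleitman [11]. We need them in a form without logarithmic factors, and so give the proofs.

PROPOSITION 1. *Let $c$ be admissible in dimension $d$. If at most $r$ inequalities are met within $c(r+d)$ steps of $v$, then $\delta(v)\le c(r+d)$.*

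*Proof.* Retain only these inequalities and the $d$ which are tight at the top. The relaxed polyhedron has $v$ as a vertex and has the same top. It therefore contains an ascending path $v=x_0,\dots,x_l$ to the top with $l\le c(r+d)$.

Suppose $x_0,\dots,x_i$ is a path of the original polyhedron, where $i<l$. All inequalities tight at $x_i$ were retained, so $x_{i+1}-x_i$ is the direction of an ascending edge of the original polyhedron. That edge is bounded, and the inequality which ends it is met within $i+1$ steps. This inequality was retained too, so the edge ends at $x_{i+1}$. The assertion follows by induction on $i$. ∎

Now let $d\ge2$ and let $c$ be admissible in dimension $d-1$. Define $r(v)$ to be the largest integer $r$ such that at least $r$ inequalities are met within $3cr$ steps of $v$. Let $J(v)$ be the set of inequalities met within $3c\,r(v)$ steps. Then
$$d\le r(v)\le|J(v)|\le a(v).$$

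PROPOSITION 2. *For every $j\in J(v)$ there is an ascending path from $v$ to $\operatorname{top}(j)$ with at most $6c\,r(v)$ steps.*

*Proof.* Put $r=r(v)$, and reach a vertex $v'$ of facet $j$ in at most $3cr$ steps. By maximality of $r$, fewer than $2r$ inequalities are met within $6cr$ steps of $v$. Hence fewer than $2r$ are met within $3cr$ steps of $v'$. Since $c(2r+d-1)\le3cr$, Proposition 1 applied in the facet supplies the rest of the path. ∎

PROPOSITION 3. *The number $7^{d-1}$ is admissible in dimension $d$.*

*Proof.* This is clear for $d=1$. Let $d\ge2$, and suppose $c=7^{d-2}$ is admissible in dimension $d-1$. From $v$ go to the highest of the vertices $\operatorname{top}(j)$, $j\in J(v)$, in at most $6c\,r(v)$ steps. If this is not the top, take one more ascending step, to a vertex $v'$.

No inequality of $J(v)$ is tight at a vertex as high as $v'$, so $a(v')\le a(v)-r(v)$. We have used at most $7c\,r(v)$ steps. Repeating the argument gives $\delta(v)\le7c\,a(v)$. ∎

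**3.2. Facets which lead close to the top.** To share work among right-hand sides, we shall route a path through a facet which later paths can also use. Such a facet must be reachable at moderate cost, and its top must be close to the optimum. The next proposition shows that there are many to choose from. Put
$$K=12m\,7^m.$$

PROPOSITION 4. *Let $d\le m$, let $s$ be a positive integer, and suppose $\delta(v)>Ks$. Then there are at least $s$ inequalities $j$ such that $\operatorname{top}(j)$ can be reached from $v$ in at most $Kn$ ascending steps and*
$$\delta(\operatorname{top}(j))\le Ks.$$

*Proof.* The hypothesis implies $d\ge2$. Use $c=7^m$, which is admissible in dimensions $d$ and $d-1$. Call a vertex $x$ *far* if $\delta(x)>Ks$. Every far vertex satisfies
$$r(x)\ge2(s+d). \tag{8}$$
Otherwise fewer than $2(s+d)$ inequalities would be met within $6c(s+d)$ steps of $x$, and Proposition 1 would give $\delta(x)\le c(2s+3d)\le Ks$.

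Suppose the conclusion is false. We construct far vertices $x_0=v,x_1,\dots$ with $a(x_i)$ strictly decreasing, such that $x_i$ can be reached from $v$ in at most $12c\,[n-a(x_i)]$ ascending steps.

Given $x_i$, put $r=r(x_i)$. By Proposition 2, each $\operatorname{top}(j)$ with $j\in J(x_i)$ can be reached from $v$ in at most
$$12c\,[n-a(x_i)]+6cr\le Kn$$
steps. By our supposition, more than $r-s$ of these inequalities have far tops. Let $x_{i+1}$ be the highest of those far tops.

If one of the inequalities just selected is tight at a vertex at least as high as $x_{i+1}$, it is tight at $x_{i+1}$ itself. This is true of at most $d$ of them. Hence, by (8),
$$a(x_{i+1})\le a(x_i)-(r-s-d)\le a(x_i)-r/2.$$
The additional path has at most $6cr$ steps, so $x_{i+1}$ has the required properties. The construction thus continues indefinitely, which is impossible. ∎

We also need the order of magnitude given by the upper bound theorem [14]. With $k=\lfloor m/2\rfloor$, the number $V$ of vertices of $P$ satisfies
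$$V\le2\binom nk\le 2n^k. \tag{9}$$
Seidel's argument [16] applies without boundedness. At each vertex, some $m-k$ edges all ascend or all descend. The vertex is therefore the lowest or the highest point of a face defined by $k$ inequalities.

**4. Keeping optimal bases.** Products of the example in § 2 give lower bounds for any number of rows. For the upper bounds with three and four rows we use the following theorem of Asano et al. [2]:

*Given $L$ disjoint line segments in the plane and any finite set of points off these segments, there is a spanning tree on the points, with straight edges, whose total number of crossings with the segments is $O(L)$.*

THEOREM 2. *For nondegenerate programs with a fixed number $m$ of rows:*

(a) *if $m=3$, then $T_{\rm opt}=O(n)$ for every $N$;*

(b) *if $m=4$, then $T_{\rm opt}=\Theta(n\min\{N,n\})$;*

(c) *if $m\ge4$ and $N\le n^{\lfloor m/4\rfloor}$, then $T_{\rm opt}=\Theta(nN)$.*

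*Proof.* We begin with (c). By Proposition 3, solving every program from the initial basis costs $O(nN)$.

For the lower bound put $l=\lfloor m/4\rfloor$ and $p=\lfloor n/(3m)\rfloor$. Form a block diagonal program from $l$ copies of the program of Theorem 1, each with $p$ right-hand sides and $6p+1$ columns. Supply each missing row with a unit column and right-hand side $1$. Supply the missing columns by repeating a column at higher cost. These additions do not change the graph of bounded edges, and a small perturbation restores nondegeneracy.

There are $p^l$ ways to choose one right-hand side in each block, and any two choices differ in some block. An ascending path projects to an ascending path in that block. Hence every dual simplex path between their optimal bases has more than $p$ steps. Take $\min\{N,p^l\}$ distinct choices, with repetitions if needed, and start at the optimal basis of one of them. Every schedule costs at least
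$$p\,(\min\{N,p^l\}-1)=\Omega(nN).$$

For (a), the cones $\operatorname{pos}W_B$ of the dual feasible bases subdivide the convex cone $\operatorname{pos}W$. By (9) they have $O(n)$ two-dimensional faces. Scale the right-hand sides onto the surface of the cube $[-1,1]^3$, and treat its six squares separately. In each square the two-dimensional faces leave $O(n)$ segments with disjoint relative interiors.

Move the right-hand sides slightly, without changing any comparison of heights. We can thus arrange that they are interior to their squares and that no segment joining two of them in a square meets a one-dimensional cone. The $O(n)$ segments can now be shortened until they are disjoint, without losing any crossing. The theorem of [2] gives a spanning tree in each square with $O(n)$ crossings.

Follow an edge of such a tree from $\zeta'$ to $\zeta$. Each crossing replaces a vertex $\pi$ by an adjacent vertex $\pi^+$. The affine function
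$$\lambda\mapsto(\pi^+-\pi)\,[(1-\lambda)\zeta'+\lambda\zeta]$$
changes from negative to positive there, so it is positive at $\lambda=1$. The crossings thus form a dual simplex path for $\zeta$ which starts at the optimal basis of $\zeta'$. Solve one root in each square from the initial basis, and every other point from its parent. The total cost is $O(n)$.

For (b), it remains only to prove the upper bound $O(n^2)$, since $T_{\rm opt}$ is nondecreasing in $N$. Assign each right-hand side to one column of its optimal basis. Those assigned to a given column have their optima in a common three-dimensional facet of $P$. Solve one of them from the initial basis, and then apply (a) within that facet. This costs $O(n)$ for each of at most $n$ columns. ∎

**5. Keeping intermediate bases.**

**5.1. The algorithm.** In § 2 the useful bases were not optimal for the sample points, but were the tops of a face through which many paths could pass. We now produce such bases for an arbitrary program. The faces are selected by random sampling of the inequalities, in the spirit of [6], [10]. Every basis we use must be reached in the course of solving one of the given programs, and Proposition 4 makes this possible.

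Let $\sigma=(j_1,\dots,j_i)$ be a sequence of distinct columns contained in some dual feasible basis. Write $P_\sigma$ for the face on which they are tight, and $\operatorname{top}(\sigma)$ for its highest vertex under the current right-hand side. The sequence obtained by appending $j$ is denoted by $\sigma j$.

Some sequences will receive an *anchor*, which is a stored vertex of $P_\sigma$. An anchor is never changed. At first only the empty sequence has one, namely the initial basis.

The algorithm has two parameters, a depth $h\le m$ and a probability $\rho$. At the outset choose sets $M_1,\dots,M_h$ by placing each column in each set independently with probability $\rho$. Then treat each right-hand side as follows.

*Step* 1. Let $\sigma$ be the empty sequence.

*Step* 2. If $\sigma$ has length $h$, start the path at the highest stored vertex of $P_\sigma$ and go to Step 4.

Otherwise let $i$ be the length of $\sigma$, and consider only ascending paths within $P_\sigma$. Let $\delta_0$ be the distance from the anchor of $\sigma$ to $\operatorname{top}(\sigma)$. Call a column $j\in M_{i+1}$ outside $\sigma$ a *candidate* if $\operatorname{top}(\sigma j)$ exists and can be reached from that anchor in at most $Kn$ steps. For each candidate let $\delta_j$ be the distance from $\operatorname{top}(\sigma j)$ to $\operatorname{top}(\sigma)$. Select the least of $\delta_0$ and these numbers, breaking ties by the smallest subscript.

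*Step* 3. There are three cases.

- If $\delta_0$ was selected, start the path at the anchor of $\sigma$ and go to Step 4.
- If $\delta_j$ was selected and $\sigma j$ has an anchor, replace $\sigma$ by $\sigma j$ and return to Step 2.
- If $\delta_j$ was selected and $\sigma j$ has no anchor, start at the anchor of $\sigma$ and ascend to $\operatorname{top}(\sigma j)$ in at most $Kn$ steps. Make this vertex the anchor of $\sigma j$, and go to Step 4.

*Step* 4. Continue by a shortest ascending path in $P_\sigma$ to $\operatorname{top}(\sigma)$. If $\sigma$ is empty, stop. Otherwise delete its last column and repeat Step 4.

For each right-hand side this produces one ascending path, from a stored basis to the optimum. At most one new anchor lies on it.

**5.2. The number of steps.**

THEOREM 3. *Fix $m\ge4$, let $k=\lfloor m/2\rfloor$, and let $N\le n^k$. For nondegenerate programs,*
$$T_{\rm all}=\Theta\bigl(nN^{1-1/k}\bigr),\qquad T_{\rm one}=O\bigl(nN^{1-1/(k+1)}\bigr).$$
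*With $h$ and $\rho$ chosen from $m,n,N$ alone, the algorithm attains either upper bound in expectation, for every sequence of right-hand sides fixed independently of its random choices. For $N\ge n^k$ one has $T_{\rm all}=\Theta(n^k)$.*

*Proof.* Let $A$ be the number of anchors created. Let $D$ be the total number of steps made in Step 4 while $\sigma$ has length $h$. The cost of the schedule is at most $KnA+D$ plus the sum of all the distances selected in Step 2.

Fix a right-hand side and a length $i<h$. Whether Step 2 is reached with a sequence of length $i$, which sequence this is, and which anchor it has, depend only on $M_1,\dots,M_i$. Indeed, the selections made at length $i$ for all right-hand sides are determined by these data and $M_{i+1}$. They in turn determine the corresponding data at length $i+1$, so the assertion follows by induction.

Condition on $M_1,\dots,M_i$, and suppose that length $i$ is reached. Let $\delta^*$ be the distance selected, and let $s$ be a positive integer. If $\delta_0\le Ks$, then $\delta^*\le Ks$. Otherwise Proposition 4, applied in $P_\sigma$, gives $s$ columns any one of which ensures $\delta^*\le Ks$ if it belongs to $M_{i+1}$. Consequently
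$$\Pr\{\delta^*>Ks\}\le(1-\rho)^s,\qquad E\delta^*\le K\sum_{s\ge0}(1-\rho)^s=K/\rho.$$
The expected cost of the schedule is therefore at most
$$hKN/\rho+Kn\,EA+ED. \tag{10}$$

A given sequence of length $i$ can receive an anchor only if it belongs to $M_1\times\dots\times M_i$, an event of probability $\rho^i$. There are at most $\min\{n^i,m^iV\}$ sequences of length $i$ contained in dual feasible bases. Hence
$$EA\le\sum_{i=1}^h\rho^i\min\{n^i,m^iV\}. \tag{11}$$

Suppose first that all bases are stored. Take $h=k-1$ and $\rho=N^{1/k}/n$. Then (11) gives $EA=O(N^{1-1/k})$.

A step counted in $D$ leads to a vertex higher than every stored vertex of the current face, and thus to a vertex never visited before. Its basis contains a sequence from $M_1\times\dots\times M_h$. By (9),
$$ED\le V(m\rho)^{k-1}=O(nN^{1-1/k}).$$
All three terms in (10) are now $O(nN^{1-1/k})$.

Suppose next that only the anchors are stored, so that at most one basis is kept from each path. Take $h=m$ and $\rho=N^{1/(k+1)}/n$. A sequence of length $m$ defines a single vertex, so $D=0$. Since $1/n\le\rho\le1$, (9) and (11) give
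$$EA=O\bigl((n\rho)^k\bigr)=O\bigl(N^{k/(k+1)}\bigr).$$
Thus (10) is $O(nN^{k/(k+1)})$. In both cases some outcome of the sampling costs no more than the expectation, which proves the upper bounds for $N\le n^k$.

For any $N$, one may store all bases and always start from the highest stored vertex. No vertex is then entered twice, so $T_{\rm all}\le V=O(n^k)$.

For the lower bound put $p=\lfloor n/m\rfloor$. Consider the two-row program with columns $(1,j)^T$ and costs $j^2$, $j=0,\dots,p$. Its dual feasible bases are the pairs $\{j,j+1\}$, which form a path with $p$ vertices. Take $k$ such blocks, and add rows and columns as in § 4. The graph of dual feasible bases is the grid $\{1,\dots,p\}^k$, and each vertex is optimal for some nondegenerate right-hand side.

Let $g=\min\{\lfloor N^{1/k}\rfloor,p\}$. If $g=1$, then $N<2^k$, and two opposite corners give the required bound $\Omega(n)$. If $g\ge2$, choose $g^k$ grid vertices at mutual distances at least $p/(2g)$, with one right-hand side for each.

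The edges used by any schedule form a connected graph containing these vertices. A closed walk around a spanning tree of that graph uses each tree edge twice and has length at least $g^kp/(2g)$. The schedule therefore costs at least
$$pg^{k-1}/4=\Omega\bigl(n\min\{N,n^k\}^{1-1/k}\bigr).\qquad∎$$

The first bound has the same form as those for spanning trees of low crossing number [5]. The second uses, in expectation, only $O(N^{k/(k+1)})$ stored bases. The contrast with Theorem 2 is therefore due to which bases are stored, and not to their number.

Like bounds on the diameter of a polyhedron, Theorem 3 shows that short paths exist. For fixed $m$ the selections in Step 2 can be made in polynomial time by searching the graph of $P$, but that search may cost more than the pivots it saves. We do not know a comparably effective rule which is inexpensive to apply. We have also not determined the exact order of $T_{\rm one}$, nor that of $T_{\rm opt}$ when $m\ge5$ and $N>n^{\lfloor m/4\rfloor}$.
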